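\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\D}{\bm D}
\newcommand{\one}{\mathbf{1}}

\title{\bf Supporting Lines: A Short Convergence Analysis of\\ Policy Averaging for the Newsvendor Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Policy Averaging Approach of Cui, Hall, Shi and Su orders a weighted sum of candidate newsvendor policies. Their main theorem states that this sum converges to the optimal order quantity, taken to be unique. It assumes $t$ i.i.d.\ demands, candidates that converge with deviation $O(t^{-1/2})$ to limits that are not all equal, and weight bounds that diverge more slowly than $\sqrt t$. We give a short, self-contained proof of convergence in mean square. It uses a supporting line of the cost at two test points and the variance of a binomial proportion. No convergence of the objective or of the weights is needed. The proof covers both population and cross-validated weights when deviation is measured about the candidates' limits. When it is measured about their means, the theorem still holds for population weights. For cross-validated weights it can then fail, and the same proof gives a necessary and sufficient condition. With finitely many test points, the argument also proves the feature-based theorem, after a necessary correction to its spanning assumption.

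\medskip
\noindent{\bf Keywords:} policy averaging; newsvendor problem; cross-validation; consistency.
\end{abstract}

\section{Introduction to the Convergence Problem}\label{sec:intro}

There are two common ways to show that a decision computed from data approaches the optimal one. A {\em value-based argument} proves that the data-driven objective is uniformly close to the true objective, and then compares their minimizers. A {\em slope-based argument} examines the slope at a few test points, and uses convexity to determine on which side of each point the decision lies. We give a slope-based proof of the main convergence result of \citet{cui2025}, hereafter CHSS.

The Policy Averaging Approach (PAA) of CHSS fits $m$ {\em candidate policies} to $t$ observations. It then combines them, using weights that sum to one but may be negative. Their Proposition~2, which we regard as the main theorem, concerns i.i.d.\ newsvendor demand. Suppose that each candidate converges with standard deviation of order $t^{-1/2}$, that two of the limits differ, and that the bounds on the weights diverge more slowly than $\sqrt t$. The conclusion is that the combination converges to the optimal order quantity, even if no candidate does. Their Proposition~7 is the version with covariates.

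The proof in CHSS has two stages. The first expands the variance of the combination, treating the weights as constants. The second passes to a limiting problem and identifies the limit by optimality. This outline is brief, but it leaves work undone. Cross-validated weights depend on the data, so the variance expansion does not apply to them. For instance, it gives variance zero for two distinct constant candidates, whose combination is a sample quantile once the bounds are wide enough. Also, the weights need not converge, and the exchange of limit and minimization over a growing feasible set is not justified.

Our contribution is a complete proof that needs neither stage. We keep two observations of CHSS: weights of size $o(\sqrt t)$ leave the noise in the candidates negligible, and two distinct limits generate the whole real line. The rest is one chain of inequalities, applied at one point on each side of the optimum. There is no covariance expansion, limiting problem, uniform law of large numbers or exponential inequality. The proof also shows where the original statements need care. One reading of the standard deviation assumption makes the theorem false for cross-validated weights, and we identify exactly what is missing. In addition, the feature-based theorem requires affine independence in place of linear independence.

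Section~\ref{sec:background} reviews earlier arguments and sets notation. Section~\ref{sec:results} states the results, first for i.i.d.\ demand and then for feature-based demand. Section~\ref{sec:extensions} records three extensions, and Section~\ref{sec:conclusions} concludes. The Appendix contains the proofs. The proof of the main theorem, in Appendix~A1, does not depend on the others.

\section{Convergence Arguments for the Newsvendor Problem}\label{sec:background}

Let $c_o,c_u>0$ be the unit costs of overage and underage. Rescaling them changes no decision, so we take $c_u=\tau$ and $c_o=1-\tau$. Ordering $y$ when demand is $d$ costs
\[
C(y-d)=(1-\tau)(y-d)^++\tau(d-y)^+ .
\]
We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm, and $\|Z\|_r=(\E|Z|^r)^{1/r}$.

\subsection{Value-based arguments}

The closest related proofs that we know come from model averaging. \citet{hansen2012} choose weights by leave-one-out cross-validation under squared loss. \citet{lu2015} do so for quantile regression, whose loss is the newsvendor cost. \citet{gu2025} treat a family of asymmetric losses, using sixteenth moments and Bernstein's inequality. \citet{yu2024} treat general losses. They compare the fitted candidates with their deterministic limits, a device that we also use, and prove uniform convergence of the objective through stochastic equicontinuity. These studies address difficulties that are absent here, such as a growing number of candidates. However, their weights lie in the simplex, so they do not cover the expanding set of signed weights in the PAA. \citet{hjort1993} show in general how convexity shortens value-based arguments.

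\subsection{Slope-based arguments}

The classical proof that a sample quantile is consistent evaluates the empirical distribution function on each side of the true quantile \citep{serfling1980}. \citet{levi2007} analyze the sample average newsvendor solution through one-sided derivatives, and \citet{chen2024} survey and simplify the subsequent literature. In higher dimensions, the idea of locating a solution by the slopes at other points goes back to \citet{minty1962}. We adapt these ideas to the PAA, but invoke no theorem from these works.

We need two properties of the cost. For all real $y$, $a$ and $d$,
\begin{equation}\label{eq:cost}
(\one\{d\le a\}-\tau)(y-a)\;\le\;C(y-d)-C(a-d)\;\le\;|y-a|.
\end{equation}
Both hold because $y\mapsto C(y-d)$ has slope $-\tau$ to the left of $d$ and slope $1-\tau$ to the right. The first inequality is the supporting line at $a$, and the second is the Lipschitz bound.

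\section{Convergence of Policy Averaging for the Newsvendor Problem}\label{sec:results}

The number $m$ of candidates is fixed. The bounds $L\le0$ and $U\ge1$ are deterministic and depend on $t$. Put
\[
W=\Big\{\omega\in[L,U]^m:\ \sum_{i=1}^m\omega_i=1\Big\},\qquad B=\max(|L|,U).
\]
Let $\D_t$ be the data set, and let $\D_{-j}$ be that set with observation $j$ removed.

\subsection{The i.i.d.\ demand case}\label{subsec:iid}

Let $\bm Q(\D)=(Q^{(1)}(\D),\ldots,Q^{(m)}(\D))$ be the candidate orders computed from a data set $\D$. The PAA orders $Q^{PAA}=\omega^*\cdot\bm Q(\D_t)$, where $\omega^*$ is any measurable choice of a minimizer over $W$ of
\[
F(\omega)=\A\big[C(\omega\cdot X-d)\big].
\]
Here $\A$ denotes an average over pairs $(X,d)$, in which $X$ is a vector of candidates fitted to $n$ observations. CHSS use the name PAA for two choices of this average, and we treat them together.
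\begin{itemize}
\item {\em Population weights}, their problem $(PAA)$. The average is the expectation over $X=\bm Q(\D_t)$ and an independent demand $d$. Thus $n=t$.
\item {\em Cross-validated weights}, their problem $(PAA_{iid})$. The average is the arithmetic mean over the $t$ pairs $(\bm Q(\D_{-j}),d_j)$. Thus $n=t-1$.
\end{itemize}

\begin{proposition}\label{prop:iid}
Suppose that:
\begin{itemize}
\item[(i)] the demands are i.i.d.\ with distribution function $G$ and finite mean, and the expected cost $R(y)=\E[C(y-d)]$ has a unique minimizer $Q^*$;
\item[(ii)] for each $i$, there are constants $\mu_t^{(i)}\to\bar Q^{(i)}$ such that $\|Q^{(i)}(\D_t)-\mu_t^{(i)}\|_2\le M_i/\sqrt t$;
\item[(iii)] the limits $\bar Q^{(1)},\ldots,\bar Q^{(m)}$ are not all equal;
\item[(iv)] $L\to-\infty$, $U\to\infty$ and $B=o(\sqrt t)$.
\end{itemize}
Write $\mu_t=(\mu_t^{(1)},\ldots,\mu_t^{(m)})$, and define the drift $\delta_t=\omega^*\cdot(\mu_t-\mu_n)$. Then, for either choice of weights,
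\[
Q^{PAA}-\delta_t\to Q^*\quad\text{in mean square.}
\]
In particular, $Q^{PAA}\to Q^*$ in mean square for population weights, and also for cross-validated weights when $\mu_t^{(i)}=\bar Q^{(i)}$ for all $i$ and $t$. In both cases $\delta_t=0$.
\end{proposition}

These are the four assumptions of Proposition~2 in CHSS. A finite mean and a unique optimum are implicit there, since expected costs are compared and the optimal order is written as $G^{-1}(\tau)$. Section~\ref{sec:extensions} removes uniqueness. We do not require a density, bounded demand, or independence among the candidates. CHSS name no mode of convergence, but their variance argument aims at mean square.

Assumption (ii) includes both meanings of convergence to a constant with standard deviation $M_i/\sqrt t$. If deviation is measured about the limit, as in \citet{yu2024}, take $\mu_t^{(i)}=\bar Q^{(i)}$. If it is measured about the mean, take $\mu_t^{(i)}=\E[Q^{(i)}(\D_t)]$. These means tend to $\bar Q^{(i)}$, because the candidate converges in probability and its variance vanishes.

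There are thus four readings of the original theorem, and Proposition~\ref{prop:iid} proves three of them outright. The fourth combines cross-validated weights with deviation about the mean. There, $Q^{PAA}\to Q^*$ in mean square {\em if and only if} $\|\delta_t\|_2\to0$. Since $|\delta_t|\le B|\mu_t-\mu_{t-1}|_1$, it suffices that one extra observation changes each candidate's mean by $O(t^{-1/2})$. This holds, for instance, when the biases are $O(t^{-1/2})$. The following example shows that the drift need not vanish in general.

\begin{example}\label{ex:drift}
Let demand be uniform on $[0,1]$ and let $\tau=1/2$, so that $Q^*=1/2$. Take $L=-t^{1/4}$ and $U=2t^{1/4}$. On a data set of size $k$ with sample mean $\bar d$, define
\[
Q^{(1)}=\bar d,\qquad Q^{(2)}=\bar d+1,\qquad Q^{(3)}=2\bar d-\tfrac12+(-1)^kk^{-1/4}.
\]
These candidates converge almost surely to $1/2$, $3/2$ and $1/2$. Their standard deviations are constant multiples of $k^{-1/2}$. Nevertheless, every choice of cross-validated weights gives $Q^{PAA}=\frac12-2(-1)^t+o(1)$ almost surely.
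\end{example}

\begin{remark}
The failure in Example~\ref{ex:drift} arises because the weights are tuned on samples of size $t-1$ and applied to a sample of size $t$. A large weight magnifies the small change in bias between the two sizes. A bound on variance does not control this change.
\end{remark}

Our proof also gives the cost comparison in Proposition~1 of CHSS, under the conditions below. These allow fixed weight bounds, equal limits and several optimal orders.

\begin{corollary}\label{cor:cost}
Suppose that the demands are i.i.d.\ with finite mean, that (ii) holds, that $B=o(\sqrt t)$, and that $\|\delta_t\|_2\to0$. Then $\E[R(Q^{PAA})]\le\E[R(Q^{(i)}(\D_t))]+o(1)$ for every $i$.
\end{corollary}

The drift condition cannot be dropped here either, since the first candidate in Example~\ref{ex:drift} is asymptotically optimal.

\subsection{The feature-based demand case}\label{subsec:fb}

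Each observation is now a pair $(d_j,x_j)$. Let $\phi(x)=(1,x,\ldots,x^p)$. Candidate $i$ orders $q^{(i)}(\D_t)\cdot\phi(x)$, and the PAA has coefficient vector $q^{PAA}=\sum_i\omega_i^*q^{(i)}(\D_t)$. Its weights minimize
\[
F(\omega)=\A\Big[C\Big(\sum_{i=1}^m\omega_iX^{(i)}\cdot\phi(x)-d\Big)\Big]
\]
over $W$. For population weights, $\A$ is the expectation over $X^{(i)}=q^{(i)}(\D_t)$ and an independent pair $(d,x)$. For cross-validated weights, it is the mean over $j$, with $X^{(i)}=q^{(i)}(\D_{-j})$ and $(d,x)=(d_j,x_j)$. As before, $n=t$ and $n=t-1$, respectively.

\begin{proposition}\label{prop:fb}
Suppose that:
\begin{itemize}
\item[(i)] the pairs $(d_j,x_j)$ are i.i.d., $\E|d|$ and $\E|\phi(x)|$ are finite, and $R(q)=\E[C(q\cdot\phi(x)-d)]$ has a unique minimizer $q^*\in\R^{p+1}$;
\item[(ii)] for each $i$, there are deterministic vectors $\mu_t^{(i)}\to\bar q^{(i)}$ such that $\|q^{(i)}(\D_t)-\mu_t^{(i)}\|_2\le M_i/\sqrt t$;
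\item[(iii)] some $p+2$ of the limits $\bar q^{(1)},\ldots,\bar q^{(m)}$ are affinely independent;
\item[(iv)] $L\to-\infty$, $U\to\infty$ and $B=o(\sqrt t)$.
\end{itemize}
Let $\delta_t=\sum_i\omega_i^*(\mu_t^{(i)}-\mu_n^{(i)})$. Then, for either choice of weights, $q^{PAA}-\delta_t\to q^*$ in probability. If $\E|\phi(x)|^2<\infty$, the convergence is also in mean square.
\end{proposition}

Again, $\delta_t=0$ for population weights, and for cross-validated weights when deviation is measured about the limits. The PAA then converges to the best polynomial policy of degree at most $p$.

\begin{remark}\label{rem:affine}
Proposition~7 of CHSS asks only for $p+1$ independent limits. Its proof uses the claim that their weighted sums cover $\R^{p+1}$. Since the weights sum to one, that claim is equivalent to (iii), and linear independence does not suffice. For example, let $d$ and $x$ be independent and uniform on $[0,1]$, with $p=1$ and $\tau=1/2$. Then $q^*=(1/2,0)$. Put $z=\bar d-1/2$, $q^{(1)}=(1+z,-z)$ and $q^{(2)}=(z,1-z)$. These candidates are unbiased for the linearly independent limits $(1,0)$ and $(0,1)$, with standard deviations of order $t^{-1/2}$. Yet the coordinates of every feasible combination sum to one, so no such combination approaches $q^*$.
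\end{remark}

\section{Extensions}\label{sec:extensions}

First, suppose that the optimal orders in Proposition~\ref{prop:iid} form an interval $[Q_-,Q_+]$. Using the test points $Q_--\eta$ and $Q_++\eta$ in Appendix~A1 shows that the distance from $Q^{PAA}-\delta_t$ to this interval tends to zero in mean square.

Second, the data may be held out in two or more equal batches that partition the sample, a variant mentioned by CHSS. Let $n\ge t/2$ be the resulting training size. Each observation is still used once for validation, and is independent of the candidates with which it is paired. The proofs use nothing else about cross-validation, so both propositions hold with this value of $n$.

Third, the proof of Proposition~\ref{prop:fb} never uses the polynomial form of $\phi$. It applies to any fixed measurable map from the covariates into $\R^{p+1}$ that satisfies the same assumptions.

\section{Concluding Remarks}\label{sec:conclusions}

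Once the candidates are replaced by deterministic centers, the PAA order performs almost as well as any fixed test order. A supporting line turns this comparison into a one-sided bound on the order itself. Under the assumptions of Proposition~\ref{prop:iid}, two such bounds identify the limit. The condition $B=o(\sqrt t)$ controls both the noise in the candidates and the sampling error in the two slopes. The only effect left over is the drift between the training size and the full sample size. It would be useful to know which rules for selecting weights eliminate that drift without further assumptions on the candidates.

\begin{thebibliography}{99}

\bibitem[Austin et~al.(2024)]{austin2024}
Austin, G.~I., Pe'er, I., and Korem, T. (2024). Distributional bias compromises leave-one-out cross-validation. arXiv:2406.01652.

\bibitem[Chen and Ma(2024)]{chen2024}
Chen, Z. and Ma, W. (2024). Survey of data-driven newsvendor: Unified analysis and spectrum of achievable regrets. arXiv:2409.03505.

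\bibitem[Cui et~al.(2025)]{cui2025}
Cui, X., Hall, N.~G., Shi, Y., and Su, T. (2025). Collective wisdom: Policy averaging, with an application to the newsvendor problem. arXiv:2503.17638.

\bibitem[Gu et~al.(2025)]{gu2025}
Gu, D., Liu, Q., and Zhang, X. (2025). Model averaging under flexible loss functions. arXiv:2501.09924.

\bibitem[Hansen and Racine(2012)]{hansen2012}
Hansen, B.~E. and Racine, J.~S. (2012). Jackknife model averaging. {\em Journal of Econometrics}, 167:38--46.

\bibitem[Hjort and Pollard(1993)]{hjort1993}
Hjort, N.~L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, University of Oslo and Yale University.

\bibitem[Levi et~al.(2007)]{levi2007}
Levi, R., Roundy, R.~O., and Shmoys, D.~B. (2007). Provably near-optimal sampling-based policies for stochastic inventory control models. {\em Mathematics of Operations Research}, 32:821--839.

\bibitem[Lu and Su(2015)]{lu2015}
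Lu, X. and Su, L. (2015). Jackknife model averaging for quantile regressions. {\em Journal of Econometrics}, 188:40--58.

\bibitem[Minty(1962)]{minty1962}
Minty, G.~J. (1962). Monotone (nonlinear) operators in Hilbert space. {\em Duke Mathematical Journal}, 29:341--346.

\bibitem[Serfling(1980)]{serfling1980}
Serfling, R.~J. (1980). {\em Approximation Theorems of Mathematical Statistics}. Wiley, New York.

\bibitem[Yu et~al.(2024)]{yu2024}
Yu, D., Zhang, X., and Liang, H. (2024). Unified optimal model averaging with a general loss function based on cross-validation. arXiv:2412.09804.

\end{thebibliography}

\appendix
\section*{Appendix A: Proofs}

\subsection*{Appendix A1: Proof of Proposition \ref{prop:iid}}

Put $Y=\omega^*\cdot\mu_n$, $e=\A|X-\mu_n|_1$ and $M=\sum_iM_i$. Assumption (ii), the bound $|\omega_i^*|\le B$ and the triangle inequality give
\begin{equation}\label{eq:noise}
\|e\|_2\le \frac{M}{\sqrt n},\qquad
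\|Q^{PAA}-\delta_t-Y\|_2=\|\omega^*\cdot(\bm Q(\D_t)-\mu_t)\|_2\le \frac{BM}{\sqrt t}.
\end{equation}
It therefore suffices to show that $\|Y-Q^*\|_2\to0$.

Fix $a\ne Q^*$, and let $\hat G(a)=\A[\one\{d\le a\}]$. For all large $t$, we have $a=w\cdot\mu_n$ for some $w\in W$. Indeed, if we use only two candidates with distinct limits, the two required weights converge, and so eventually lie in $[L,U]$. The supporting line in \eqref{eq:cost}, the Lipschitz bound and the optimality of $\omega^*$ give, in that order,
\begin{equation}\label{eq:chain}
(\hat G(a)-\tau)(Y-a)\le\A[C(Y-d)-C(a-d)]\le F(\omega^*)-F(w)+2Be\le2Be.
\end{equation}
Since $|Y-a|\le2B|\mu_n|_1$, it follows that
\begin{equation}\label{eq:slope}
(G(a)-\tau)(Y-a)\le2B\big(e+|\mu_n|_1\,|\hat G(a)-G(a)|\big).
\end{equation}
Now $\hat G(a)$ is either $G(a)$ itself or a binomial proportion with mean $G(a)$ and variance at most $1/(4t)$. Hence the right side of \eqref{eq:slope} has $L^2$ norm $O(B/\sqrt t)$, which tends to zero.

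The constant $G(a)-\tau$ has the sign of $a-Q^*$, because taking expectations in \eqref{eq:cost} gives $(G(a)-\tau)(Q^*-a)\le R(Q^*)-R(a)<0$. Taking $a=Q^*\pm\eta$ in \eqref{eq:slope} thus shows that $(Y-Q^*-\eta)^+$ and $(Q^*-\eta-Y)^+$ tend to zero in $L^2$. So $\limsup_t\|Y-Q^*\|_2\le\eta$ for every $\eta>0$. \qed

\subsection*{Appendix A2: Verification of Example \ref{ex:drift}}

Let $\bar d$ be the mean of $\D_t$, and put $\beta_k=(-1)^kk^{-1/4}$. The mean of $\D_{-j}$ is $\bar d-(d_j-\bar d)/(t-1)$. The example exploits this negative dependence on the omitted observation, a known feature of leave-one-out validation \citep{austin2024}. Since the weights sum to one,
\[
\omega\cdot\bm Q(\D_{-j})-d_j=z-\kappa(d_j-\bar d),
\]
where $z=\omega_2+\omega_3(\bar d-\frac12+\beta_{t-1})$ and $\kappa=(t+\omega_3)/(t-1)$.

For the moment, drop every bound except $\omega_3\ge L$. Then $z$ is unrestricted, $\kappa>0$, and
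\[
F(\omega)=\frac{\kappa}{2t}\sum_{j=1}^t\big|\bar d+z/\kappa-d_j\big|.
\]
The minimum of the sum over $z$ is almost surely positive and does not depend on $\kappa$. Hence the minimizers are exactly the weights for which $\omega_3=L$ and $\bar d+z/\kappa$ is a sample median.

Almost surely, $\bar d$ and all sample medians tend to $1/2$. These minimizers therefore satisfy $z\to0$, $\omega_2=o(t^{1/4})$ and $\omega_1=(1+o(1))t^{1/4}$. They eventually meet the dropped bounds, and are then exactly the minimizers over $W$. Consequently,
\[
Q^{PAA}=\bar d+z+L(\beta_t-\beta_{t-1})=\tfrac12-2(-1)^t+o(1)
\]
almost surely. \qed

\subsection*{Appendix A3: Proof of Corollary \ref{cor:cost}}

Keep the notation of Appendix~A1. Let $w\in W$ put weight one on candidate $i$, and set $a=\mu_n^{(i)}$. The bounds \eqref{eq:noise} and the last two inequalities in \eqref{eq:chain} remain valid. The standard identity $C(y-d)-C(a-d)=\int_a^y(\one\{d\le s\}-\tau)\,ds$ gives
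\[
R(Y)-R(a)=\A[C(Y-d)-C(a-d)]+\int_a^Y(G-\hat G)\le2Be+\int_{-B|\mu_n|_1}^{B|\mu_n|_1}|G-\hat G|.
\]
The right side has expectation at most $2BM/\sqrt n+B|\mu_n|_1/\sqrt t$, which tends to zero. The result follows because $R$ is Lipschitz and both $Q^{PAA}-Y$ and $Q^{(i)}(\D_t)-a$ tend to zero in $L^2$. \qed

\subsection*{Appendix A4: Proof of Proposition \ref{prop:fb}}

Put $M=\sum_iM_i$ and
\[
Y=\sum_i\omega_i^*\mu_n^{(i)},\qquad \rho=|Y-q^*|,\qquad e=\A\Big[|\phi(x)|\sum_i|X^{(i)}-\mu_n^{(i)}|\Big].
\]
As in \eqref{eq:noise}, $\|q^{PAA}-\delta_t-Y\|_2\le BM/\sqrt t$, so it suffices to show that $\rho\to0$. Each validation covariate is independent of the candidates paired with it. Hence $\|e\|_r\le\|\phi(x)\|_rM/\sqrt n$ for $r=1$, and also for $r=2$ when the second moment is finite.

For $a\in\R^{p+1}$, let $g(a)$ and $\hat g(a)$ be the expectation and the $\A$-average of
\[
(\one\{d\le a\cdot\phi(x)\}-\tau)\,\phi(x).
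\]
Choose $p+2$ candidates as in (iii). For large $t$, their centers $\mu_n^{(i)}$ are affinely independent, and the affine coordinates of $a$ with respect to them converge, by Cramer's rule. Thus $a=\sum_iw_i\mu_n^{(i)}$ for some $w\in W$ once $t$ is large. The chain \eqref{eq:chain} becomes
\begin{equation}\label{eq:chainfb}
\begin{split}
\hat g(a)\cdot(Y-a)&\le\A\big[C(Y\cdot\phi(x)-d)-C(a\cdot\phi(x)-d)\big]\\
&\le F(\omega^*)-F(w)+2Be\le2Be.
\end{split}
\end{equation}

We now choose the test points. Fix $\eta>0$, and put $a_u=q^*+\eta u$ for each unit vector $u$. By \eqref{eq:cost} and uniqueness, $\eta\,g(a_u)\cdot u\ge R(a_u)-R(q^*)>0$. The open set $\{v:g(a_u)\cdot(v-u/2)>0\}$ therefore contains $u$. By compactness of the unit sphere, there are a finite set $S$ of unit vectors and a constant $\gamma>0$ such that
\[
\max_{u\in S}\;g(a_u)\cdot(v-u/2)\ge\gamma\quad\text{for every unit vector }v.
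\]
Let $\xi=\max_{u\in S}|\hat g(a_u)-g(a_u)|$, and take $t$ large enough that \eqref{eq:chainfb} holds at $a_u$ for all $u\in S$. Suppose that $\rho\ge2\eta$. Write $Y=q^*+\rho v$, and choose $u\in S$ attaining the maximum for this $v$. Since $\eta\le\rho/2$ and $|Y-a_u|\le2\rho$,
\begin{equation}\label{eq:rho}
\gamma\rho\le g(a_u)\cdot(\rho v-\eta u)=g(a_u)\cdot(Y-a_u)\le2Be+2\xi\rho.
\end{equation}

Thus $\rho\ge2\eta$ implies $\gamma\le Be/\eta+2\xi$. We have $Be\to0$ in $L^1$. Also, $\xi=0$ for population weights, and otherwise $\xi\to0$ in probability by the law of large numbers at finitely many points. Hence $\Pr(\rho\ge2\eta)\to0$.

Finally, if $\E|\phi(x)|^2<\infty$, then $\|e\|_2$ and $\|\xi\|_2$ are $O(t^{-1/2})$. We always have $\rho\le|q^*|+B\sum_i|\mu_n^{(i)}|=O(B)$. So \eqref{eq:rho} gives $\|\rho\|_2\le2\eta+O(B/\sqrt t)$. Letting $t\to\infty$ and then $\eta\to0$ proves convergence in mean square. \qed

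\end{document}
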